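# Scaling Crowdsourcing Payments under a Limit on Unobserved Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The PropeRBoost mechanism of Radanovic and Faltings scales a worker's payments so that the requester's expected total gain is at least $-\varepsilon$, while a good worker forgoes only $O(\ln(1/\varepsilon))$ full payments. The requester never observes this gain, and we show that a strategic worker can inflict a constant loss with constant probability, however small $\varepsilon$ is. We ask what it costs to limit the loss that actually occurs.

We determine this cost, including its leading constant. Keeping the loss below $\varepsilon$ at all times with probability $1-\beta$ costs a good worker

$$(1+o(1))\,\frac{1-\beta}{I}\cdot\ln\frac{\ln(e/\beta)}{\varepsilon}\cdot\ln\frac{\ln(e/\varepsilon)}{\beta}$$

payments, where $I$ is an explicit integral. Keeping the expected peak loss below $\varepsilon$ costs $(1+o(1))\ln^2(1/\varepsilon)/(2I)$. The upper bounds come from a new mechanism, LadderBoost. The lower bounds hold for all randomized mechanisms.

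## Introduction

A requester who cannot charge crowd workers can still protect itself by paying newcomers little and raising their pay as they prove themselves. PropeRBoost (Radanovic and Faltings 2016) does this with a multiplicative reputation. Its guarantee against strategic workers bounds the expectation of the requester's total gain, so profitable runs are allowed to offset ruinous ones. A requester with a budget would like to know that it is unlikely ever to fall far behind.

When gains are observed, such a guarantee is cheap. The influence limiter of (Resnick and Sami 2007), on which PropeRBoost builds, bounds the damage on every run at a logarithmic cost, and a logarithmic cost is necessary (Resnick and Sami 2008). Gambling under drawdown constraints also relies on an observed bankroll (Kelly 1956; Busseti, Ryu, and Boyd 2016). In crowdsourcing, the gain depends on the worker's proficiency, of which the requester has only noisy evidence.

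The guarantee is also cheap when the proficiency is hidden but constant. The requester can pay nothing until a sequential test (Wald 1945) accepts the worker, which takes $O(\ln(1/\beta))$ rounds for a risk $\beta$. Conservative bandits (Wu et al. 2016) maintain a budget uniformly over time in these same two cases, fixed means and observed rewards. The closest model with an unobserved cumulative cost is the phased release problem of (Li, Mao, and Bojinov 2023). They control the risk of ruin under a Bayesian Gaussian model, with extensions that do not cover adversarial drops in quality. To our knowledge, the optimal cost was not known when the gain is both hidden and chosen strategically.

**Contribution:** We show that in this case the two logarithmic costs multiply, and that each acquires an iterated logarithm of the other parameter (Theorem 4). Even for a fixed risk $\beta$, the cost has order $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$. We also find the exact cost of bounding any moment of the peak loss (Theorem 3). One constant $I$ governs all these results. The main lower bound uses a worker who makes many attempts to ruin the requester while her evaluations have exactly the distribution of an honest worker's.

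Several of our tools are borrowed. A geometric grid of exponential supermartingales is the stitching device of (Howard et al. 2021). Our scores are likelihood ratios against an information projection, as in (Grünwald, de Heide, and Koolen 2024). Within each level, our mechanism uses the PropeRBoost update. The lower bounds start from the standard change of measure, and the concealment of a private coin is in the spirit of (Aumann and Maschler 1995; Cachin 1998).

## Preliminaries

We follow one worker over rounds $t=1,2,\dots$. In round $t$ the mechanism publishes a scale $\sigma_t\in[0,1]$, which multiplies her payment. She then chooses a proficiency $p_t\in[0,1]$, the probability that her answer is correct. Finally, both sides observe an evaluation $Y_t$, drawn from

$$W_{p_t}=p_tW_1+(1-p_t)W_0 .$$

Here $W_1\ne W_0$ are known distributions on a finite set, describing a correct and an incorrect answer. The evaluation contains everything the mechanism learns in the round. In the setting of PropeRBoost, it consists of the worker's answer and the estimator's output. Both noisy estimators and gold tasks are covered.

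Both sides may use the whole history and private randomness. We fix an acceptable proficiency $p_l$ and a good proficiency $p_u$, with $\frac12\le p_l<p_u<1$. We write $P=W_{p_u}$ and discard impossible evaluations, so that $P$ has full support. Expectation over one draw from $W_r$ is denoted by $\mathrm E_r$. Constants $c,C>0$ may depend on $W_0,W_1,p_l,p_u$.

### Utility Function

We use the gain defined by Radanovic and Faltings. The *total gain* and the *peak loss* are

$$G_t=\sum_{s\le t}\sigma_s(p_s-p_l),\qquad \Lambda=\sup_{t\ge0}(-G_t).$$

Let $N=\sum_{t\ge1}(1-\sigma_t)$. The *shortfall* $H$ of a mechanism is the supremum of $\mathrm E(N)$ over workers with a constant proficiency $p\ge p_u$.

PropeRBoost publishes $\sigma_t=\rho/(1+\rho)$ and multiplies the reputation $\rho$ by $1+\eta\cdot score(Y_t)$, where $|score|\le1$ and $0<\eta\le\frac12$. With an initial reputation $\rho_0$ proportional to $\varepsilon$, it has $\mathrm E(G_t)\ge-\varepsilon$ and $H=O(\ln(1/\varepsilon))$. However, a small $\rho_0$ does not make the peak loss small.

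**Proposition 1.** *Fix $\eta$ and a score with $\mathrm E_{p_u}\ln(1+\eta\cdot score)>0$. There is a constant $c_0>0$ such that, for every $\rho_0\in(0,1)$, some worker achieves $\Pr(\Lambda\ge1)\ge c_0$ against PropeRBoost.*

*Proof.* The worker plays $p_u$ until $\rho\ge1$. Since $\ln\rho$ is a random walk with bounded steps and positive drift, its expected number of visits to any unit interval is at most a constant $C_0$. As $\sigma\le\rho$, the scales in this phase have expected sum at most $C_0\sum_{j\ge0}e^{-j}\le2C_0$. So their sum is at most $4C_0$ with probability at least $\frac12$.

She then plays $\frac14$ for $\lceil8(4C_0+1)\rceil$ rounds. Since $W_{1/4}$ has full support, all these scores are positive with constant probability. In that case the scale stays at least $\frac12$, and each round has gain at most $-\frac18$. □

### Performance Metric

Let $d(r)=\sum_yP(y)\ln\frac{P(y)}{W_r(y)}$. This measures how much luck a worker of proficiency $r$ needs, per round, to look like a good worker. For $x\ge0$, we combine this luck with the requester's gain by defining

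$$\varphi(x)=\min_{r\in[0,1]}\{d(r)+x(r-p_l)\}.\tag{1}$$

The function $d:[0,1]\to[0,\infty]$ is continuous, strictly convex where finite, and zero only at $p_u$. Hence the minimizer is unique, continuous in $x$, and at most $p_u$.

The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(x)\le x$. Taking $r=p_l/2$ shows that $\varphi(x)\to-\infty$. With $\bar r=(p_l+p_u)/2$, we have $\varphi(x)\ge\min\{x(\bar r-p_l),\,d(\bar r)-x\}$, which is positive for small $x>0$. So $\varphi$ has a unique positive zero $x_*$, and we can define

$$I=\int_0^{x_*}\frac{\varphi(x)}{x}\,dx\in(0,\infty).\tag{2}$$

For orientation, replacing $d$ by its quadratic approximation at $p_u$ and minimizing over all real $r$ gives $I=d''(p_u)(p_u-p_l)^2$.

Let $r(x)$ be the minimizer in (1) for $x\le x_*$, and put $r(x)=r(x_*)$ for $x>x_*$. Since $\varphi(x_*)=0$, we have $r(x_*)<p_l$. Write $\varphi_+=\max(\varphi,0)$ and $\ell_x=\ln(W_{r(x)}/P)$.

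**Lemma 1.** *For all $x\ge0$ and $\sigma\in[0,1]$:*

*(a) $d(r(x))\le\varphi_+(x)-x(r(x)-p_l)$;*

*(b) $cx\le C\varphi_+(x)-x(r(x)-p_l)$;*

*(c) $d(r(x))\le x_*$, $|\ell_x|\le C$ and $\mathrm E_{p_u}(\ell_x^2)\le C\,d(r(x))$;*

*(d) $\int_{x_*}^\infty\varphi_+(\lambda\sigma)\,d\lambda/\lambda\le I(1-\sigma)$.*

*Proof.* (a) This is an equality for $x\le x_*$. Beyond $x_*$, the left side is constant and the right side increases.

(b) Let $c=(p_l-r(x_*))/2$. By continuity, there is $x'\in(0,x_*)$ with $r(x)\le p_l-c$ for all $x\ge x'$, which settles those $x$. For $x<x'$, concavity gives $\varphi(x)\ge x\varphi(x')/x'$, so a large $C$ suffices.

(c) We may assume $x\le x_*$. Comparing with $r=p_u$ in (1) gives $d(r(x))\le x(p_u-r(x))\le x_*$. As $P$ has full support on a finite set, this bounds $W_{r(x)}$ away from zero, so $\ell_x$ is uniformly bounded. Finally, $d(r(x))=\mathrm E_{p_u}(e^{\ell_x}-1-\ell_x)$, and $v^2\le C(e^v-1-v)$ on bounded intervals.

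(d) For $\sigma>0$ the integral equals $\int_{\sigma x_*}^{x_*}\varphi(x)\,dx/x$, and $\varphi(x)/x$ is nonincreasing. For $\sigma=0$ it is zero. □

### Score Function

For $0<x\le x_*$, define the score

$$\xi_x(y)=x(r(x)-p_l)-\ell_x(y).$$

By Lemma 1(c), $|\xi_x|\le b$ for a constant $b$.

**Lemma 2.** *For every $r\in[0,1]$, $\mathrm E_r(e^{\xi_x})\le e^{x(r-p_l)}$. For every $p\ge p_u$, $\mathrm E_p(\xi_x)\ge\varphi(x)$.*

*Proof.* At $r(x)$, the objective in (1) has a nonnegative derivative in the direction of $r$. This reads

$$\mathrm E_r(e^{-\ell_x})\le1+x(r-r(x)).$$

The right side is at most $e^{x(r-r(x))}$, which gives the first claim.

The second claim is an equality at $p=p_u$. The slope of $\mathrm E_p(\xi_x)$ in $p$ is $\sum_y(W_1(y)-W_0(y))\ln\frac{P(y)}{W_{r(x)}(y)}$. Each term is nonnegative, because $P-W_{r(x)}=(p_u-r(x))(W_1-W_0)$. □

## LadderBoost

The mechanism has rungs $k=0,\dots,K$, and the scale on rung $k$ is below a ceiling $\bar\sigma_k$. Each rung has an account $R_k$, which collects evidence that the requester has gained enough to afford that rung. Every evaluation contributes to all the accounts above the worker, through a different score for each.

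The parameters are a step $h>0$, a height $K\ge1$ and thresholds $m_1,\dots,m_K\ge0$. We set

$$\bar\sigma_k=e^{-h(K-k)},\qquad x_i=x_*e^{-h(i+1)},\qquad \lambda_k=\frac{x_0}{\bar\sigma_k},\qquad \eta=\frac{\varphi(x_0)}{4b^2}.$$

Then $\lambda_k\bar\sigma_j=x_{k-j}$ for $j\le k$, and $\eta b\le\frac14$.

**Algorithm 1: LadderBoost**

Start on rung $j=0$, with $\rho=1$ and $R_0=\dots=R_K=0$. In each round:

1. Set $f=\rho/(1+\rho)$ and publish $\sigma=f\bar\sigma_j$.
2. Obtain the evaluation $Y$ and make the scaled payment.
3. For every $k\ge j$, add $f\,\xi_{x_{k-j}}(Y)$ to $R_k$.
4. Multiply $\rho$ by $1+\eta\,\xi_{x_0}(Y)$.
5. If $R_k\ge m_k+1/\eta$ for some $k>j$, move to the largest such $k$ and reset $\rho=1$.

### Property 1: Bounded Peak Loss

We first bound the loss over the entire interaction, whatever the worker does. Put $m_0=-1/\eta$.

**Theorem 1.** *For every worker, there are random variables $Z_0,\dots,Z_K\ge0$ with $\Pr(Z_k>z)\le e^{-z}$ for all $z\ge0$, such that*

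$$\Lambda\le\max_{0\le k\le K}\frac{Z_k-m_k}{\lambda_k}.$$

*Proof.* In a round played on rung $j\le k$, the quantity $R_k-\lambda_kG$ changes by

$$f\,[\xi_x(Y_t)-x(p_t-p_l)],\qquad x=x_{k-j}.$$

Since $f\in[0,1]$, Jensen's inequality and Lemma 2 show that $\exp(R_k-\lambda_kG)$ is a supermartingale, when stopped as the rung exceeds $k$. It starts at 1. Let $Z_k$ be the logarithm of its supremum. The tail bound is Ville's maximal inequality.

If $\rho'$ is the reputation after step 4, then

$$\ln(1+\rho')-\ln(1+\rho)=\ln(1+\eta f\xi_{x_0})\le\eta f\xi_{x_0}.$$

Each rung begins with $\rho=1$. Summing shows that, on rung $k$, the account $R_k$ never falls more than $(\ln2)/\eta$ below its value on entry. Hence $R_k\ge m_k$ after every round played on rung $k$, including $k=0$. After such a round, $-\lambda_kG_t\le Z_k-R_k\le Z_k-m_k$. The time $t=0$ is covered because $Z_0-m_0>0$. □

### Property 2: Small Shortfall for Accurate Reporting

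**Theorem 2.** *For every $\delta>0$, there are $h>0$ and $C_\delta$ such that, for all heights and thresholds,*

$$H\le(1+\delta)\frac hI\sum_{k=1}^Km_k+C_\delta\Big(K+\max_{k\ge1}m_k\Big).$$

*Proof.* The sum $h\sum_{i\ge1}\varphi(x_i)$ is a Riemann sum for $\int_0^\infty\varphi(x_*e^{-v})\,dv=I$. The integrand is continuous and at most $x_*e^{-v}$. We can therefore fix $h$ and $J$ with

$$h\sum_{i=1}^J\varphi(x_i)\ge\frac I{1+\delta}.\tag{3}$$

Consider a worker with constant proficiency $p\ge p_u$. From $1/(1+v)\le1-v+2v^2$ for $|v|\le\frac12$ and Lemma 2,

$$\mathrm E_p\frac1{1+\eta\xi_{x_0}}\le1-\eta\varphi(x_0)+2\eta^2b^2=1-\frac{\eta\varphi(x_0)}2.$$

As $1-f\le1/\rho$, the expected sum of $1-f$ over the rounds on any one rung is at most $2/(\eta\varphi(x_0))$.

For $j<K$, let $F_j$ be the expected sum of $f$ over the rounds on rung $j$. On such a rung $1-\sigma\le f+(1-f)$, while on the top rung $1-\sigma=1-f$. Thus

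$$\mathrm E(N)\le\sum_{j<K}F_j+\frac{2(K+1)}{\eta\varphi(x_0)}.\tag{4}$$

Fix $k\ge1$. Every round played below rung $k$ starts with $R_k<m_k+1/\eta$, and so ends with $R_k\le m_k+1/\eta+b$. On rung $j<k$, the conditional mean of the increment of $R_k$ is at least $f\varphi(x_{k-j})$. Stop at time $T$ or when the rung reaches at least $k$, take expectations, and let $T\to\infty$. This gives

$$\sum_{j<k}F_j\,\varphi(x_{k-j})\le m_k+1/\eta+b.\tag{5}$$

When we sum (5) over $k$, every $F_j$ with $j\le K-J$ has a coefficient of at least $\sum_{i=1}^J\varphi(x_i)$. By (3),

$$\sum_{j\le K-J}F_j\le(1+\delta)\frac hI\sum_{k=1}^K(m_k+1/\eta+b).$$

Fewer than $J$ indices remain. For each of them, (5) with $k=j+1$ gives $F_j\le(m_{j+1}+1/\eta+b)/\varphi(x_1)$. Substituting into (4) completes the proof. □

### Property 3: Finite Payments for Low Quality Reports

Like PropeRBoost, the mechanism drives the average payment of a spammer to zero.

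**Proposition 2.** *For every worker, $\sum_t\sigma_t<\infty$ almost surely on the event that $\limsup_T\frac1T\sum_{t\le T}p_t<p_l$.*

*Proof.* By Lemma 2 and Jensen's inequality, $\mathrm E_r(\xi_{x_0})\le x_0(r-p_l)$. On the stated event, the strong law for bounded martingale differences gives $\limsup_T\frac1T\sum_{t\le T}\xi_{x_0}(Y_t)<0$. The rung changes finitely often. After the last change, $\ln\rho$ is at most $\eta$ times the sum of the subsequent scores. So $\sigma_t\le\rho$ decays exponentially. □

### Property 4: Optimality under a Moment Constraint

We now turn to lower bounds. Fix an arbitrary mechanism with $H<\infty$. Let $\mathbb P$ and $\mathbb E$ refer to the worker who always plays $p_u$. Under $\mathbb P$, we have $\sigma_t\to1$ almost surely. For $\lambda>x_*$, define

$$\Phi(\lambda)=\sum_{t\ge1}\varphi_+(\lambda\sigma_t).$$

By Lemma 1(d), on every run,

$$\int_{x_*}^\infty\Phi(\lambda)\frac{d\lambda}\lambda\le I\cdot N.\tag{6}$$

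A *$\lambda$-attack* prescribes the proficiency $r_t=r(\lambda\sigma_t)$ over consecutive rounds. Whether or not the worker follows it, we track three quantities over the rounds of the attack so far:

$$A=\sum\sigma_t(r_t-p_l),\qquad D=\sum d(r_t),\qquad M=\prod\frac{W_{r_t}(Y_t)}{P(Y_t)}.$$

Lemma 1(a) and (b) give

$$D\le\Phi(\lambda)-\lambda A,\qquad c\lambda\sum\sigma_t\le C\,\Phi(\lambda)-\lambda A.\tag{7}$$

Under $\mathbb P$, both $M$ and $\ln M+D$ are martingales. By Lemma 1(c), at any almost surely finite stopping time with $\mathbb E(D)<\infty$,

$$\mathbb E(\ln M+D)=0,\qquad\mathbb E\big((\ln M+D)^2\big)\le C\,\mathbb E(D).\tag{8}$$

**Lemma 3.** *Let $z,\beta>0$, and suppose that $\Pr(\Lambda>z)\le\beta$ for every worker. Then, for all $\lambda>x_*$,*

$$\mathbb E(\Phi(\lambda))\ge\ln(1/\beta)-\lambda z-x_*.$$

*Proof.* Assume the left side is finite. Start a $\lambda$-attack in round 1, and stop it at the first time $\tau$ when $A<-z$. This time is finite $\mathbb P$-almost surely, since $\sigma_t\to1$ and $r(x_*)<p_l$. Applying (7) at time $\tau-1$, and Lemma 1(c) to the last round, gives $D_\tau\le\Phi(\lambda)+\lambda z+x_*$.

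A worker who follows the attack has $G=A$ up to time $\tau$. By a change of measure, Jensen's inequality and (8),

$$\beta\ge\Pr(\tau<\infty)=\mathbb E(M_\tau)\ge\exp(-\mathbb E(D_\tau)).\qquad\square$$

**Theorem 3.** *Fix $\nu>0$. As $\varepsilon\to0$, the infimum of $H$ over mechanisms that guarantee $\mathrm E(\Lambda^\nu)\le\varepsilon^\nu$ against every worker is*

$$(1+o(1))\,\frac{\nu}{2I}\ln^2\frac1\varepsilon.$$

*Proof.* By Markov's inequality, Lemma 3 applies with $z=1/\lambda$ and $\beta=(\lambda\varepsilon)^\nu$. Then (6) gives

$$I\cdot H\ge\int_{x_*}^\infty\Big(\nu\ln\frac1{\lambda\varepsilon}-1-x_*\Big)_+\frac{d\lambda}\lambda=\frac1{2\nu}\Big(\nu\ln\frac1{x_*\varepsilon}-1-x_*\Big)_+^2.$$

For the upper bound, fix $\delta>0$, take $h$ from Theorem 2, and set $m_k=\nu hk$ for $k\ge1$. By Theorem 1, for a constant $C'$ independent of $K$,

$$\mathrm E(\Lambda^\nu)\le\sum_{k=0}^K\lambda_k^{-\nu}\,\mathrm E\big((Z_k-m_k)_+^\nu\big)\le C'(K+1)e^{-\nu hK}.$$

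The least $K$ that makes this at most $\varepsilon^\nu$ has $hK\sim\ln(1/\varepsilon)$. Theorem 2 gives $H\le(1+\delta)\nu(hK)^2/(2I)+O(K)$, and $\delta$ is arbitrary. □

Thus, replacing the expected net loss by the expected peak loss squares the logarithm in the shortfall.

### Property 5: Optimality under a Risk Constraint

Let $H^*(\varepsilon,\beta)$ be the infimum of $H$ over mechanisms that guarantee $\Pr(\Lambda>\varepsilon)\le\beta$ against every worker. Put

$$L=\ln\frac{\ln(e/\beta)}\varepsilon,\qquad m=\ln\frac{\ln(e/\varepsilon)}\beta.$$

**Theorem 4.** *For $\varepsilon\in(0,1]$ and $\beta\in(0,\frac12]$, as $\varepsilon\beta\to0$,*

$$H^*(\varepsilon,\beta)=(1+o(1))\,(1-\beta)\,\frac{L\,m}{I}.$$

The single attack of Lemma 3 accounts for the term $\ln(1/\beta)$ in $m$. To obtain the other term, the worker must make order $L$ attempts, and the mechanism must not be able to react to the failed ones. She will toss a private coin for each attempt. When the coin tells her not to attack, she works harder than $p_u$, by exactly the amount that conceals the coin's effect on the distribution of evaluations.

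*Proof.* Both $L$ and $m$ tend to infinity. We have $\ln(e/\varepsilon)\le L+1\le(1+m)\ln(e/\varepsilon)$, and symmetrically for $m$. Hence

$$\ln(L/\beta)\sim m,\qquad\ln(m/\varepsilon)\sim L.\tag{9}$$

Fix $\delta\in(0,\frac14)$. Implied constants may depend on $\delta$, which we send to zero at the end.

**Upper bound.** Take $h$ from Theorem 2, and set $m_k=(1+\delta)m$ for $k\ge1$. Let $K$ be the least height for which

$$\lambda_0=x_0e^{hK}\ge\frac{(1+\delta)m+1/\eta}{\varepsilon}.$$

By (9), $hK\sim L$. By Theorem 1, $\Lambda>\varepsilon$ requires $Z_k>(1+\delta)m$ for some $k$. This has probability at most $(K+1)e^{-(1+\delta)m}$, which is $o(\beta)$ by (9). By Theorem 2, the shortfall is at most $((1+\delta)^2+o(1))Lm/I$.

The unused risk can be spent on an initial lottery. With probability $(1-\delta)\beta$, pay in full forever, and otherwise run LadderBoost. The total risk is eventually at most $\beta$, and the shortfall is multiplied by $1-(1-\delta)\beta$.

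**Lower bound.** Fix a mechanism that satisfies the risk constraint and has $H<\infty$. Let $S_t=\sum_{s\le t}\sigma_s$.

*Step 1: the attacks.* With $c,C$ from (7), let $C_1=1+(C+1)/c$. Choose a constant $B$ with $\delta e^{\delta B}\ge2C_1+2$, and put

$$n=\Big\lfloor\frac1B\ln\frac{\delta m}{\varepsilon x_*}\Big\rfloor,\qquad a_k=\varepsilon e^{kB}.$$

By (9), $Bn\sim L$. For $0\le k<n$, *window $k$* consists of the rounds with $a_k<S_t\le a_{k+1}$. The worker knows the current window before she chooses $p_t$.

She privately draws independent $U_k$, uniform on $[0,(1-\delta)B]$, and sets $\mu_k=(\delta m/a_k)e^{-U_k}$. The ranges of the $\mu_k$ are disjoint and lie above $x_*$. Moreover,

$$\mu_ka_k\le\delta m,\qquad\mu_ka_{k+1}\ge(2C_1+2)m.\tag{10}$$

*Attack $k$* is the $\mu_k$-attack that begins with window $k$. We denote its quantities by $A^k,D^k,M^k$, and freeze them when it ends. It ends with the window, or earlier, after the first round in which one of the following holds:

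$$\text{(i) }\mu_kA^k<-2\delta m,\qquad\text{(ii) }D^k>(1-2\delta)m,\qquad\text{(iii) }M^k>m.$$

Call the attack *completed* if (i) holds at its end. The total gain before window $k$ is at most $a_k$. So, if the worker follows a completed attack, (10) shows that the total gain at its end is less than

$$a_k-2\delta m/\mu_k\le-a_k\le-\varepsilon.$$

*Step 2: concealing the attacks.* The worker tosses independent private coins $\chi_k\in\{0,1\}$, each equal to 1 with probability $(1-p_u)/m$. She maintains the numbers

$$\pi_k=(1-p_u)M^k/m.$$

In a round of attack $k$, she plays $r_t$ if $\chi_k=1$. If $\chi_k=0$, she plays

$$r_t'=\frac{p_u-\pi_kr_t}{1-\pi_k}.$$

This lies in $[p_u,1]$, since $r_t\le p_u$ and rule (iii) ensures $\pi_k\le1-p_u$ before the round. Outside the attacks she plays $p_u$.

If the evaluation is $y$, the updated number is $\pi_k'=\pi_kW_{r_t}(y)/P(y)$. Since $W_r$ is affine in $r$,

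$$\pi_kW_{r_t}(y)=P(y)\,\pi_k',\qquad(1-\pi_k)W_{r_t'}(y)=P(y)(1-\pi_k').$$

Condition on the $U_k$ and on the mechanism's randomness. By induction on $t$, the joint probability of the coins and of $y_1,\dots,y_t$ is

$$\prod_{s\le t}P(y_s)\cdot\prod_k\pi_k^{\chi_k}(1-\pi_k)^{1-\chi_k},$$

with the $\pi_k$ taken at time $t$. Therefore the evaluations and scales have exactly the law $\mathbb P$, independently of the $U_k$. In particular, every window ends. Given the entire run and the $U_k$, the coins are independent, and their probabilities are the final values of the $\pi_k$.

*Step 3: many attacks are completed.* Call round $t$ a *jump* if $\sigma_t>S_{t-1}+2\varepsilon$. Call $k$ *cheap* if $\Phi(\mu_k)\le(1-4\delta)m$. Call $k$ *regular* if (iii) never occurs and the final value of $M^k$ is at least $e^{-(1-\delta)m}$.

On a run without jumps, every cheap and regular attack is completed. To see this, let $t$ be the time just before window $k$, or a round of the attack after which (i) fails. By (7) and (10),

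$$D^k\le(1-2\delta)m,\qquad\mu_kS_t\le C_1m.$$

The first inequality excludes (ii). Since $S_{t+1}\le2S_t+2\varepsilon$, the second gives $\mu_kS_{t+1}\le(2C_1+2)m$. So round $t+1$ belongs to window $k$. Regularity excludes (iii), and the attack can only end through (i).

Next, we count regular indices. Ville's inequality bounds the probability of (iii) by $1/m$. At the end of any attack, $D^k\le(1-2\delta)m+x_*$. Hence $\ln M^k<-(1-\delta)m$ implies $\ln M^k+D^k<-\delta m+x_*$. By (8) and Chebyshev's inequality, this has probability $O(1/m)$. By Markov's inequality, with probability $1-o(1)$, at most $\delta n/4$ indices are irregular.

Finally, we count cheap indices. Let

$$N_0=(1-4\delta)(1-\delta)^2\,\frac{Bn\,m}I,$$

and condition on a run with $N\le N_0$. The variables $\ln\mu_k$ remain independent and uniform on disjoint intervals of length $(1-\delta)B$. By Markov's inequality and (6), the expected number of indices that are not cheap is at most

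$$\frac{I\,N_0}{(1-\delta)B\,(1-4\delta)m}=(1-\delta)n.$$

By Chebyshev's inequality, at least $\delta n/2$ indices are cheap with conditional probability $1-O(1/n)$.

Consequently, outside an event of probability $o(1)$, a run with no jump and with $N\le N_0$ has at least $\delta n/4$ completed regular attacks. Given such a run and the $U_k$, Step 2 shows that the worker followed one of them with probability at least $1-e^{-v}$, where

$$v=\frac{\delta n}4\cdot\frac{1-p_u}m\cdot e^{-(1-\delta)m}.$$

Since $e^{-m}\ge\beta/(L+1)$ and $Bn\sim L$, we have $v/\beta\to\infty$.

*Step 4: conclusion.* Modify the worker so that she plays $p_t=0$ at the first jump. Since $p_l\ge\frac12$, this gives

$$G_t\le\tfrac12(S_{t-1}-\sigma_t)<-\varepsilon.$$

The modification changes nothing before the first jump, and nothing on runs without a jump. The risk constraint therefore implies

$$\begin{aligned}\beta&\ge\mathbb P(\text{a jump occurs})+(1-e^{-v})\big[\mathbb P(N\le N_0,\ \text{no jump})-o(1)\big]\\&\ge(1-e^{-v})\big[\mathbb P(N\le N_0)-o(1)\big].\end{aligned}$$

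Using $1/(1-e^{-v})\le1+1/v$, we obtain $\mathbb P(N\le N_0)\le\beta+o(1)$. Hence

$$H\ge(1-\beta-o(1))\,N_0=(1-o(1))(1-4\delta)(1-\delta)^2(1-\beta)\frac{Lm}I.$$

Letting $\delta\to0$ in both bounds proves the theorem. □

The lottery contributes only the factor $1-\beta$. When $\beta\to0$, the deterministic mechanism is itself asymptotically optimal and retains Property 3.

## Conclusion

We determined how much pay must be withheld from good workers to protect a requester from losses that it cannot observe. Protection in expectation has a logarithmic cost in the budget, and protection against workers of constant proficiency has a logarithmic cost in the risk. Protection with high probability against strategic workers costs their product, with iterated logarithmic corrections and the constant given by (2).

The optimality results are asymptotic, and they assume known evaluation distributions and $p_u<1$. Only the concealed attacks in Theorem 4 use the fact that the worker sees her evaluations. Theorem 3 also holds when evaluations are secret. So does Theorem 4 when $\ln\ln(e/\varepsilon)=o(\ln(1/\beta))$, by Lemma 3 with $z=\varepsilon$ and (6). Whether secrecy lowers the cost in the remaining range is open.
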